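# Dimensionality detects low-rank structure in random neural networks as early as any test can

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-dimensional population activity is often read as evidence of structured wiring, yet randomly connected networks reproduce the dimensionalities measured in recordings. It has been unclear whether this is a weakness of the statistic or of the data. We settle this question for low-rank structure in the standard nonlinear rate network, at any gain and for trials of fixed duration. Suppose that $M$ of $N$ neurons are recorded over $K\le N$ trials, and that the couplings contain random rank-one modes of strengths $D_k$ at fixed total variance. We prove that detectability is governed by one number, $\Xi=MK\sum_kD_k^4/N^2$. When $\Xi$ is small, no analysis distinguishes the network from an unstructured one, even if every input and initial condition is known. When $\Xi$ is large, a bias-corrected dimensionality measurement does. The result covers all ranks, and its proof uses no mean-field or replica assumption.

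## Significance Statement

When a recording agrees with a randomly wired model, one can look for a better analysis or collect more data. We show which is needed for the kind of wiring most often invoked to explain low-dimensional activity. Below a threshold set by the product of neuron count and trial count, the recording contains almost no evidence of such wiring. Above it, a simple dimensionality statistic finds the evidence. The threshold is inversely proportional to the number of dimensions that the wiring removes.

---

Random recurrent networks [1] are a natural null model for neural population activity, and dimensionality is a common quantity on which to compare them with experiments [2, 3]. Zhao, Pasek and Nemenman [4] recently made this comparison with external inputs and finite sampling included. They found that a minimally structured network accounts for the data, and that dimensionality has little power to discriminate among connectivities at present recording sizes. They proposed larger experiments and further geometric measurements. Their analysis leaves open how large an experiment must be, and whether another measurement could succeed where dimensionality fails.

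The leading structured alternatives add low-rank components to the couplings, either a fixed number [5] or a number proportional to network size [6]. Using path integrals, Clark, Marschall, van Meegen and Litwin-Kumar [6] predicted that random modes are invisible in single neurons but lower the dimensionality of the population. Chun, Canatar, Chung and Lee [7] showed how to remove the leading sampling bias of the participation ratio. Neither result limits what other analyses could achieve.

Such limits are known when a random matrix is observed directly. They have been found for a single spike in Gaussian noise [8, 9], for Gaussian covariance testing [10], and for blocks of Wishart matrices [11]. In a recording, however, the couplings are seen only through nonlinear and possibly chaotic dynamics, and most neurons are hidden.

Here we determine the detection threshold in that setting, up to constant factors. It joins the scalings of the spiked and Wishart problems in one law, and dimensionality attains it throughout. To our knowledge, no matching bounds for this problem were previously known.

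## Results

### Model setup

We use the network of [4]. In trial $a=1,\dots,K$, the currents $h^a\in\mathbb R^N$ and rates $r^a=\phi(h^a)$ obey

$$\partial_th^a=-h^a+J\phi(h^a)+f^a,\qquad 0\le t\le T. \tag{1}$$

The nonlinearity is odd and bounded, has three bounded derivatives, and satisfies $\phi'>0$. Examples are $\tanh h$ and $\operatorname{erf}(\sqrt\pi h/2)$.

Initial currents are independent standard Gaussians. Independently for each neuron, the inputs $(f_i^1,\dots,f_i^K)$ are drawn from $\mathcal N(0,I^2\rho)$, where $I\ge0$ and $\rho$ is a correlation matrix. Independent behavioral contexts correspond to $\rho=\mathrm{Id}$. Independent pairs of correlated contexts have operator norm $\|\rho\|\le2$, and $n$ repeats of each context give $\|\rho\|=n$.

All trials share one coupling matrix, drawn from the random-mode model of [6] with an optional unstructured part:

$$J=g_0G+\sum_{k=1}^RD_k\,u_kv_k^T,\qquad g_0^2+\frac1N\sum_kD_k^2=g^2. \tag{2}$$

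All entries of $G$, $u_k$ and $v_k$ are independent $\mathcal N(0,1/N)$. The number of modes $R$ is arbitrary, and $0\le D_k\le D_*$. The constraint gives every coupling the variance $g^2/N$, so that structure cannot be detected merely as a change of gain. The null model is $J=gG$.

### Modeling a finite recording

The experimenter records the rates of $M$ neurons through white noise of strength $\sigma>0$:

$$dY_i^a=r_i^a(t)\,dt+\sigma\,dB_i^a,\qquad i\le M,\quad a\le K. \tag{3}$$

Let $P_D$ be the joint law of these traces and of the inputs and initial conditions of all $N$ neurons. Let $P_0$ be the same law under the null model. The smallest achievable sum of false-alarm and miss probabilities is $1-\mathrm{TV}(P_D,P_0)$, where TV is the total variation distance.

We measure the amount of structure, and the size of the experiment relative to it, by

$$\kappa=\sum_kD_k^4,\qquad \Xi=\frac{MK\kappa}{N^2}. \tag{4}$$

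Throughout, $2\le M,K\le N$ and $N\ge N_0$. The positive constants $c,C,N_0$ depend only on $\phi,g,I,T,\sigma,D_*$ and the averaging window introduced below. In particular, they do not depend on $M$, $K$, $R$ or the individual $D_k$. Every gain $g>0$ is allowed.

### No analysis detects structure in a small recording

**Theorem 1.** *For every choice of mode strengths and input correlations,*

$$\mathrm{TV}(P_D,P_0)\le C\sqrt{\|\rho\|\,\Xi}.$$

Thus, if $\|\rho\|$ is bounded and $\Xi\to0$, every test is asymptotically at chance. This includes tests based on covariance spectra, similarities between contexts, higher-order correlations and fitted dynamical models.

Intuitively, one mode of strength $\theta$ moves each recorded trace by about $\theta/\sqrt N$. Two independent draws of the mode produce patterns whose inner product is about $\theta^2\sqrt{MK}/N$. A weak unstructured matrix of equal variance reproduces the first three moments of the pattern. The fourth moment leaves a distance of about $\theta^4MK/N^2$, and these distances add up to $\Xi$.

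### Structure removes a number of dimensions proportional to $\kappa$

Fix $0\le T_0<T$. Let $\bar r$ be the rate averaged over $[T_0,T]$, the finite-time ordered response of [4]. Let $\Sigma$ be its covariance over inputs and initial conditions at fixed $J$. The participation ratio gives the number of dimensions

$$d_D=\frac{(\mathbb E_D\operatorname{tr}\Sigma)^2}{\mathbb E_D\operatorname{tr}\Sigma^2},\qquad \operatorname{tr}\Sigma^2=\sum_i\Sigma_{ii}^2+Q,\qquad Q=\sum_{i\ne j}\Sigma_{ij}^2,$$

with $d_0$ defined likewise under the null model. The quantity $Q$ is the only ingredient of the participation ratio that involves more than one neuron.

**Theorem 2.** *Both $\mathbb E_DQ-\mathbb E_0Q$ and $d_0-d_D$ lie between $c\kappa-C\sqrt\kappa$ and $C(\kappa+\sqrt\kappa)$.*

For $\kappa$ proportional to $N$, this proves a finite-time counterpart of the scaling predicted in [6]. It also covers $1\ll\kappa\ll N$, where the relative change in dimensionality vanishes and a leading-order calculation cannot resolve it.

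### Dimensionality attains the detection threshold

Let $y_i^a=[Y_i^a(T)-Y_i^a(T_0)]/(T-T_0)$ be the measured ordered response. Following [7], we estimate $Q$ by omitting coincident indices:

$$\widehat Q=\frac{N(N-1)}{M(M-1)K(K-1)}\sum_{i\ne j}\sum_{a\ne b}y_i^ay_j^ay_i^by_j^b. \tag{5}$$

**Theorem 3.** *Let $\rho=\mathrm{Id}$. In every model of Eq. 2, including the null model,*

$$\mathbb E\widehat Q=\mathbb EQ,\qquad \operatorname{Var}\widehat Q\le C\left(\frac{N^2}{MK}\right)^2.$$

*For $\lambda\ge1$, report structure when $\widehat Q>\mathbb E_0Q+\lambda N^2/(MK)$. The false-alarm probability is at most $C/\lambda^2$. Whenever $\Xi\ge C\lambda$, the miss probability is at most $C/\Xi^2$.*

The test uses neither the inputs, nor the time course within a trial, nor the number or strengths of the modes. By Theorem 1, using all of these could reduce the required value of $MK$ by at most a constant factor.

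Together, the three theorems give a design rule. Wiring that removes $d_0-d_D\gg1$ dimensions becomes detectable at

$$MK\asymp\frac{N^2}{\kappa}\asymp\frac{N^2}{d_0-d_D}, \tag{6}$$

where $\asymp$ denotes equality up to constant factors.

| Structure | $\kappa$ | Threshold for $MK$ |
|---|---|---|
| $R$ modes of order-one strength, $1\ll R\ll N$ | $\asymp R$ | $N^2/R$ |
| A number of such modes proportional to $N$ | $\asymp N$ | $N$ |
| $R\ge N$ equal modes with $g_0=0$ | $g^4N^2/R$ | $R$ |

The uncorrected participation ratio converges only when the number of contexts far exceeds $N$ [4]. Detecting extensive structure is much cheaper, since it needs only $K\gg N/M$.

### Finite-rank structure stays hidden when its modes overlap

In the networks of [5], left and right modes overlap, so the structure feeds back on itself and can create outlying eigenvalues. At fixed rank, this does not lower the scale $MK\asymp N^2$.

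**Theorem 4.** *Fix $R$ and a $2R\times2R$ covariance matrix $\Omega$. Let $J=gG+\sum_{k\le R}u_kv_k^T$, where the vectors $(u_{ki},v_{ki})_{k\le R}$ are independent $\mathcal N(0,\Omega/N)$ over neurons $i$ and independent of $G$. The resulting law $P_\Omega$ satisfies*

$$\mathrm{TV}(P_\Omega,P_0)\le C\sqrt{\|\rho\|MK}\,/N,$$

*with constants that also depend on $R$ and $\Omega$.*

With $K\le N$ independent contexts, detecting such structure therefore requires both a fixed fraction of all neurons and a number of trials proportional to $N$.

## Discussion

We asked whether the limited power of dimensionality reported in [4] could be overcome by a better analysis. For random-mode structure probed by generic contexts in trials of fixed duration, it cannot, beyond a constant factor. Neurons and trials enter only through their product. Below the threshold in Eq. 6, agreement with a random network is almost no evidence against structure, however many statistics are compared.

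These conclusions have four limits. First, $T$ is fixed, and our constants grow at least exponentially with it. The theorems give scaling laws rather than numerical sample sizes, and they do not cover the long-time orientation similarity proposed in [4]. Second, the test needs the null value $\mathbb E_0Q$, and hence the parameters of the null model. Uncertainty about them can only make detection harder. Third, overlaps are treated only at fixed rank. Structure that changes single-neuron statistics, such as extensive reciprocity, may be easier to detect. Fourth, we assume Gaussian measurement noise and inputs that are independent of the wiring.

The lower bound also shows where a stronger experiment would have to differ. It leaves open the use of very long trials, heavily repeated contexts, closed-loop stimulation, and task inputs aligned with the modes.

## Methods

We replace the modes one at a time by Gaussian matrices, following Lindeberg's principle [12]. Each replacement is analyzed by expanding the trajectory and comparing Gaussian mixtures through their moments, a standard device in testing lower bounds [13]. The main task is to make the error per replacement small enough to sum over any number of modes.

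### Conventions and Gaussian inequalities

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Products of vectors without a dot are coordinatewise. We use three standard facts [14–16].

- **Concentration.** A function $F$ of a standard Gaussian vector obeys the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. If $F$ is $\ell$-Lipschitz, then $P(|F-\mathbb EF|>x)\le2e^{-x^2/2\ell^2}$.
- **Hypercontractivity.** A Gaussian polynomial $X$ of degree at most $n$ obeys $\|X\|_{L^p}\le(p-1)^{n/2}\|X\|_{L^2}$ for $p\ge2$.
- **Chevet–Gordon.** A standard Gaussian $N\times R$ matrix $Z$ and a fixed matrix $D$ obey $\mathbb E\|ZD\|\le\sqrt N\|D\|+\|D\|_F$.

A *background* is a matrix $W=\gamma G+UDV^T$ of the form in Eq. 2, with $\gamma^2+\|D\|_F^2/N\le g^2$. Here $U,V$ collect its modes and $D$ is diagonal. Given $V$, the rows of $W$ are independent $\mathcal N(0,\Lambda/N)$, where $\Lambda=\gamma^2\mathrm{Id}+VD^2V^T$.

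The symbol $L$ denotes a factor $Ce^{Cw}$, with $w=\|W\|+\|UD\|^2+\|VD\|^2$ and with $C$ changing from line to line. It is invariant under relabeling of neurons, and $\mathbb EL\le C$ for $N\ge N_0$. To see this, note that $W$ has the law of $G\Lambda^{1/2}$, whose norm is at most $(\|G\|^2+g^2+\|VD\|^2)/2$. Each of $\|G\|$, $\|UD\|$ and $\|VD\|$ has bounded mean and Gaussian tails on the scale $N^{-1/2}$.

The Poincaré inequality in the entries of $G,U,V$ gives

$$\operatorname{Var}F(W)\le N^{-1}\,\mathbb E\big[L\|\nabla_WF\|_F^2\big]. \tag{7}$$

Let $z$ collect the inputs and initial conditions, and let $h,r$ solve Eq. 1 with couplings $W$. Put $\Phi(t)=\operatorname{diag}\phi'(h(t))$. Let $\Gamma(t,s)$ be the propagator of $\dot x=(-\mathrm{Id}+W\Phi)x$, and put $\chi(t,s)=\Phi(t)\Gamma(t,s)$. We have $|r|\le C\sqrt N$, and Grönwall's inequality gives $\|\Gamma\|,\|\chi\|\le L$.

**Lemma 1.** *Let $\mathbf r(t)$ be the $N\times K$ matrix with columns $r^a(t)$. Then*

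$$\|\mathbb E_z\,r(t)r(t)^T\|\le L,\qquad \mathbb E_z\|\mathbf r(t)\|^2\le L\|\rho\|N.$$

*Proof.* In each trial, $r(t)$ is an odd, $L$-Lipschitz function of $z$. It therefore has mean zero, and the first bound follows from the Poincaré inequality.

For unit vectors $e\in\mathbb R^N$ and $b\in\mathbb R^K$, the quantity $e^T\mathbf r(t)b$ is an odd, $L\|\rho\|^{1/2}$-Lipschitz function of standard Gaussians. The norm $\|\mathbf r(t)\|$ is at most twice its maximum over $1/4$-nets of the two spheres, which give at most $9^{N+K}$ pairs. Concentration, a union bound and $K\le N$ give the second bound. ∎

### Replacing one mode at a time

Let $\Delta_k=D_ku_kv_k^T$ and $\Delta'_k=D_kG_k/\sqrt N$, where the $G_k$ are independent copies of $G$. Then

$$W_k=g_0G+\sum_{l<k}\Delta_l+\sum_{l>k}\Delta'_l$$

is a background, independent of $\Delta_k$ and $\Delta_k'$. Moreover, $W_1+\Delta_1'$ has the null law, $W_k+\Delta_k=W_{k+1}+\Delta'_{k+1}$, and $W_R+\Delta_R=J$.

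It is therefore enough to compare $W+\Delta$ for the two choices

$$\Delta=\theta uv^T\quad\text{and}\quad\Delta=\theta G'/\sqrt N,\qquad\theta\le D_*, \tag{8}$$

where $G'$ is a fresh copy of $G$, and then to sum over $\theta=D_1,\dots,D_R$. Both choices are symmetric under $\Delta\to-\Delta$, and they have the same second moments:

$$\mathbb E\langle\Delta,B\rangle_F^2=\theta^2\|B\|_F^2/N^2\quad\text{for every matrix }B. \tag{9}$$

Errors will be summed with the Cauchy–Schwarz bound

$$\sum_kD_k^3\le g\sqrt{N\kappa}. \tag{10}$$

Write $X=\mathcal O(a)$ if the Euclidean or Frobenius norm of $X$ has $L^p$ norm over $\Delta$ at most $La$, for each fixed $p$, uniformly in $z$ and in time. Such bounds multiply, and they survive time integration and averaging over $z$. Only finitely many values of $p$ are needed.

**Lemma 2.** *For either choice in Eq. 8, the rates with couplings $W+\Delta$ equal $r+r_1+r_2+r_3$. The term $r_1$ is linear in $\Delta$, the term $r_2$ is homogeneous quadratic, and*

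$$r_n=\mathcal O\big(\theta^nN^{-(n-1)/2}\big),\qquad n=1,2,3.$$

*Each coordinate of $r_1$ is $\mathcal O(\theta N^{-1/2})$.*

*Proof.* Evaluate $\phi''$ along $h$, and define

$$h_1(t)=\int_0^t\Gamma(t,s)\Delta r(s)\,ds,\qquad r_1=\Phi h_1,$$

$$h_2(t)=\int_0^t\Gamma(t,s)\Big[\tfrac12W(\phi''h_1^2)+\Delta r_1\Big](s)\,ds,\qquad r_2=\Phi h_2+\tfrac12\phi''h_1^2.$$

By Eq. 9 and hypercontractivity, each coordinate of $h_1$ is $\mathcal O(\theta N^{-1/2})$. Hence $h_1^n=\mathcal O(\theta^nN^{-(n-1)/2})$ for $n\le3$. We claim that

$$\Delta r_1,\ h_2,\ r_2=\mathcal O(\theta^2N^{-1/2}),\qquad \Delta r_2=\mathcal O(\theta^3N^{-1}). \tag{11}$$

For the Gaussian choice, these bounds follow in order from $\|\Delta\|=\mathcal O(\theta N^{-1/2})$.

For the rank-one choice, $r_1$ is a time integral of terms $\theta(v\cdot r)A_1u$. Both $h_2$ and $r_2$ are finite sums of time integrals of terms

$$\theta^2(v\cdot r)(v\cdot r)\,A_1[(A_2u)(A_3u)]\quad\text{and}\quad\theta^2(v\cdot r)(v\cdot A_1u)\,A_2u.$$

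The factors may carry different times. The matrices $A_j$ depend only on $W,z$ and have norm at most $L$. Now $v\cdot r=\mathcal O(1)$, $A_ju=\mathcal O(1)$, and $(A_2u)(A_3u)=\mathcal O(N^{-1/2})$. The inner product of $v$ with a vector independent of $v$ is smaller than the norm of that vector by a factor $\mathcal O(N^{-1/2})$. Since $\Delta x=\theta u\,(v\cdot x)$, Eq. 11 follows.

The coordinates of $h_2$ are Gaussian polynomials of degree at most four. Minkowski's inequality and hypercontractivity give

$$\big\||h_1h_2|\big\|_{L^p}^2\le\sum_i\|h_{1,i}\|_{L^{2p}}^2\|h_{2,i}\|_{L^{2p}}^2\le\frac{L\theta^2}N\,\mathbb E_\Delta|h_2|^2\le\frac{L\theta^6}{N^2}.$$

Set $\hat h=h+h_1+h_2$ and $e=\phi(\hat h)-r-r_1-r_2$. Taylor's theorem gives

$$|e_i|\le C\big(|h_{1,i}|^3+|h_{1,i}h_{2,i}|+h_{2,i}^2\big).$$

Since $|h_2^2|\le|h_2|^2$, we obtain $e=\mathcal O(\theta^3/N)$. By construction,

$$\partial_t\hat h=-\hat h+(W+\Delta)\phi(\hat h)+f-\big[(W+\Delta)e+\Delta r_2\big].$$

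The bracket is $\mathcal O(\theta^3/N)$, and $e^{C\|\Delta\|}=\mathcal O(1)$. By Grönwall's inequality, the true currents differ from $\hat h$ by $\mathcal O(\theta^3/N)$. Together with the bound on $e$, this bounds $r_3$. ∎

### Mixtures of Gaussian shifts

Let $\xi$ be white noise on a Hilbert space $\mathcal H$. Shifting it by $a\in\mathcal H$ gives the likelihood ratio

$$\mathcal E(a)=e^{\xi(a)-\|a\|^2/2}=\sum_{n\ge0}\frac{H_n(a^{\otimes n})}{n!}.$$

The multiple Wiener integrals $H_n$ are orthogonal for different $n$ and satisfy $\|H_n(A)\|_2^2\le n!\|A\|^2$ [14]. In this section, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms over $\xi$, and tensors carry the Hilbert norm.

The first two derivatives of $\mathcal E$ at $a$ in direction $b$ are $\mathcal E(a)X$ and $\mathcal E(a)(X^2-\|b\|^2)$. Here $X=\xi(b)-\langle a,b\rangle$ is $\mathcal N(0,\|b\|^2)$ under the shifted law. Taylor's theorem therefore gives

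$$\|\mathcal E(a+b)-\mathcal E(a)\|_1\le\|b\|,\qquad\|\mathcal E(a+b)-\mathcal E(a)-\partial_b\mathcal E(a)\|_1\le\|b\|^2. \tag{12}$$

**Lemma 3.** *Let $(\alpha,\beta)$ be a random pair in $\mathcal H$, independent of $\xi$, and let $\mathbb E$ average over this pair. Suppose that $\alpha$ is a Gaussian polynomial of degree at most two, and that $\mathbb E\langle\alpha,b\rangle^2\le s^2\|b\|^2$ for all $b$. Put $\tau^2=s^2\mathbb E\|\alpha\|^2$ and $\eta^2=\mathbb E\|\beta\|^2$.*

*(a) If $\mathbb E\alpha=0$, then $\|\mathbb E\,\mathcal E(\alpha)-1\|_1\le C\tau$.*

*(b) If $(-\alpha,\beta)$ has the same law as $(\alpha,\beta)$, then*

$$\big\|\mathbb E\big[\mathcal E(\alpha+\beta)-1-\xi(\beta)-\tfrac12H_2(\alpha^{\otimes2})\big]\big\|_1\le C(\tau^2+\eta^2).$$

*Proof.* Let $\iota$ be the indicator of $s\|\alpha\|\le1/10$, so that $\mathbb E(1-\iota)\le100\tau^2$. Primes denote an independent copy. Hypercontractivity, applied to each coordinate, gives $\mathbb E(s\|\alpha\|)^4\le C\tau^4$. Applied conditionally on $\alpha'$, it gives

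$$m_n:=\mathbb E\big[\iota'|\langle\alpha,\alpha'\rangle|^n\big]\le n^n\,\mathbb E\big[\iota(s\|\alpha\|)^n\big]\le C(n/10)^n\tau^j\qquad(j\in\{2,4\},\ n\ge j). \tag{13}$$

(a) We may assume $\tau\le1$. The event $\iota=0$ contributes at most $200\tau^2$. On its complement,

$$\|\mathbb E[\iota(\mathcal E(\alpha)-1)]\|_2^2=\sum_{n\ge1}\frac{\mathbb E[\iota\iota'\langle\alpha,\alpha'\rangle^n]}{n!}.$$

Because $\mathbb E\alpha=0$, the first term equals

$$\mathbb E[(1-\iota)(1-\iota')\langle\alpha,\alpha'\rangle]\le\mathbb E[(1-\iota')s\|\alpha'\|]\le10\tau^2.$$

By Eq. 13 and $n^n/n!\le e^n$, the other terms sum to at most $C\tau^2$.

(b) On $\iota=0$, the terms $\mathcal E(\alpha+\beta)-1$ contribute at most $200\tau^2$, and $\xi(\beta)$ contributes at most $10\tau\eta$. The last term contributes at most $C\tau^2$, because

$$\|\mathbb E[(1-\iota)\alpha^{\otimes2}]\|^2\le\mathbb E[(1-\iota')\langle\alpha,\alpha'\rangle^2]\le\mathbb E[(1-\iota')s^2\|\alpha'\|^2]\le C\tau^4.$$

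On $\iota=1$, Eq. 12 replaces $\mathcal E(\alpha+\beta)$ by $\mathcal E(\alpha)+\partial_\beta\mathcal E(\alpha)$ at cost $\eta^2$. Terms odd in $\alpha$ average to zero. What remains is

$$\sum_{n\ge4}\frac{H_n(\mathbb E[\iota\,\alpha^{\otimes n}])}{n!}+\sum_{n\ge2}\frac{H_{n+1}(\mathbb E[\iota\,\beta\otimes\alpha^{\otimes n}])}{n!}.$$

The first sum has squared $L^2$ norm at most $\sum_{n\ge4}m_n/n!\le C\tau^4$. For the second, Cauchy–Schwarz gives

$$\|\mathbb E[\iota\,\beta\otimes\alpha^{\otimes n}]\|^2=\mathbb E[\iota\iota'\langle\beta,\beta'\rangle\langle\alpha,\alpha'\rangle^n]\le\eta^2m_{2n}^{1/2}.$$

Its squared $L^2$ norm is thus at most $C\eta^2\tau^2\sum_n(n+1)(n/5)^n/n!\le C\eta^2\tau^2$. Adding the contributions proves the claim. ∎

### Indistinguishability of small recordings

*Proof of Theorem 1.* Consider one replacement, and condition on $W$ and $z$. Take $\mathcal H=L^2([0,T];\mathbb R^{M\times K})$. Let $\delta_n\in\mathcal H$ consist of the recorded coordinates of $r_n^a/\sigma$.

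Relative to the recording with couplings $W$, the recording with couplings $W+\Delta$ has density $\mathbb E_\Delta\mathcal E(\delta_1+\delta_2+\delta_3)$. The law of $(W,z,\Delta)$ is invariant under relabeling of neurons, so the recorded coordinates carry a fraction $M/N$ of each mean squared norm. By Lemma 2,

$$\mathbb E\|\delta_n\|^2\le C\,MK(\theta^2/N)^n. \tag{14}$$

The coordinate bound in Lemma 2 also gives $\mathbb E_\Delta\|\delta_1\|^2\le L\,MK\theta^2/N$.

Take $b\in\mathcal H$ and extend it by zero to the hidden neurons. Then $\langle\delta_1,b\rangle=\langle\Delta,B\rangle_F$, where

$$B=\int_0^T\mathbf p(t)\,\mathbf r(t)^Tdt,\qquad p^a(t)=\sigma^{-1}\int_t^T\chi^a(t',t)^Tb^a(t')\,dt',$$

and $\mathbf p(t)$ has columns $p^a(t)$. Since $\|\mathbf p(t)\|_F\le L\|b\|$, Eq. 9 shows that $\alpha=\delta_1$ satisfies the hypothesis of Lemma 3 with

$$s^2=\frac{L\theta^2}{N^2}\int_0^T\|\mathbf r(t)\|^2dt. \tag{15}$$

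By Lemma 1, $\mathbb E\tau^2\le C\|\rho\|\theta^4MK/N^2$.

Remove $\delta_3$ using Eq. 12, and apply Lemma 3(b) with $\beta=\delta_2$. This approximates the density by

$$1+\xi(\mathbb E_\Delta\delta_2)+\tfrac12H_2(\mathbb E_\Delta\delta_1^{\otimes2}).$$

The expression depends only on the second moments of $\Delta$, so it is the same for both choices in Eq. 8. After averaging over $W,z$, the total variation distance between the two choices is at most

$$C\,\mathbb E\big[\tau^2+\|\delta_2\|^2+\|\delta_3\|\big]\le C\left(\|\rho\|\frac{\theta^4MK}{N^2}+\frac{\theta^3\sqrt{MK}}{N^{3/2}}\right).$$

Summing over modes with Eq. 10 gives $\mathrm{TV}\le C(\|\rho\|\Xi+\sqrt\Xi)$. Since $\mathrm{TV}\le1$ and $\|\rho\|\ge1$, the theorem follows. ∎

### Mean self-response of a neuron

The lower bound in Theorem 2 requires that recurrence does not cancel a neuron's response to its own input. Put

$$\zeta=h(0),\qquad x(t,s)=\operatorname{tr}\chi(t,s)/N,\qquad q(s)=r(s)\cdot\zeta/N.$$

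**Lemma 4.** *Uniformly over backgrounds and $0\le s\le t\le T$, each of $\mathbb Ex(t,s)$, $\mathbb Eq(s)$ and $\mathbb E[x(t,s)q(s)]$ is at least $c$.*

*Proof.* Duhamel's formula gives

$$\operatorname{tr}\chi(t,s)=e^{-(t-s)}\operatorname{tr}\Phi(t)+\int_s^te^{-(t-t')}\operatorname{tr}(WX)\,dt',\qquad X=\chi(t',s)\Phi(t).$$

We have $|h(t)|\le|\zeta|+|f|+C\|W\|\sqrt N$, so $\mathbb Eh_i(t)^2\le C$. As $\phi'$ is positive and continuous, $\mathbb E\operatorname{tr}\Phi(t)\ge cN$.

Given $V$, let $A$ be an independent copy of the Gaussian matrix $W$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}(WX)=\mathbb E\operatorname{tr}(A\,\partial_AX)$, where $\partial_A$ differentiates in $W$ along $A$. The derivatives are

$$\partial_Ah(t)=\int_0^t\Gamma(t,t')Ar(t')\,dt',\qquad\partial_A\Phi=\operatorname{diag}(\phi''\partial_Ah),$$

$$\partial_A\Gamma(t,s)=\int_s^t\Gamma(t,t')\,(A\Phi+W\partial_A\Phi)(t')\,\Gamma(t',s)\,dt'.$$

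Thus $\partial_AX$ is a finite sum of time integrals of terms $X_1AX_2$ and $X_1\operatorname{diag}(X_3Ar)X_2$. The $X_j$ do not involve $A$ and have norm at most $L$.

A term of the first kind contributes $\mathbb E_A\operatorname{tr}(AX_1AX_2)=\operatorname{tr}(X_1^T\Lambda X_2)/N$, which is at most $L$ in absolute value. A term of the second kind contributes

$$\sum_i\mathbb E_A\big[(X_2AX_1)_{ii}\,(X_3Ar)_i\big].$$

The two centered factors have standard deviations at most $L/\sqrt N$ and $L$, so this is at most $L\sqrt N$ in absolute value. Hence $\mathbb Ex\ge c-CN^{-1/2}$.

Integration by parts in $\zeta$ gives $\mathbb Eq(s)=\mathbb Ex(s,0)$. Finally,

$$|\nabla_zq|\le L(\sqrt N+|\zeta|)/N,\qquad\|\nabla_Wq\|_F\le L|\zeta|/\sqrt N.$$

The Poincaré inequality in $z,G,U,V$ gives $\operatorname{Var}q\le C/N$. Since $|x|\le L$, we have $\mathbb E[xq]=\mathbb Ex\,\mathbb Eq+O(N^{-1/2})$. Taking $N_0$ large completes the proof. ∎

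### Change in dimensionality

*Proof of Theorem 2.* Let $F$ be either $\operatorname{tr}\Sigma^2$ or $Q$, and consider one replacement. Bars denote averages over $[T_0,T]$. For random vectors $a,b$, put $[a,b]=\mathbb E_z(ab^T+ba^T)$, with the diagonal deleted if $F=Q$.

In general, $\|[a,b]\|_F^2\le4\,\mathbb E_z|a|^2\,\mathbb E_z|b|^2$. Lemma 1 gives $\|\Sigma(W)\|\le L$, and Cauchy–Schwarz gives $|\mathbb E_zb_i\bar r|^2\le\|\Sigma(W)\|\,\mathbb E_zb_i^2$. Summing over $i$ yields the stronger bound

$$\|[\bar r,b]\|_F^2\le L\,\mathbb E_z|b|^2. \tag{16}$$

By Lemma 2, $F(W+\Delta)$ is the squared Frobenius norm of the sum of the following terms.

| Term | Degree in $\Delta$ | Size |
|---|---|---|
| $\tfrac12[\bar r,\bar r]$ | 0 | $\mathcal O(N^{1/2})$ |
| $[\bar r,\bar r_1]$ | 1 | $\mathcal O(\theta)$ |
| $\tfrac12[\bar r_1,\bar r_1]$ | 2 | $\mathcal O(\theta^2)$ |
| $[\bar r,\bar r_2]$ | 2 | $\mathcal O(\theta^2N^{-1/2})$ |
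| $[\bar r_1,\bar r_2]$ | 3 | $\mathcal O(\theta^3N^{-1/2})$ |
| remainder | – | $\mathcal O(\theta^3N^{-1})$ |

Expand the square. Products of odd total degree have mean zero. Products of total degree at most two have the same mean for both choices of $\Delta$. Every other product is $\mathcal O(\theta^3N^{-1/2})$, except for the square of the third term.

Let $S=\mathbb E_z\bar r_1\bar r_1^T$. Its diagonal entries are $\mathcal O(\theta^2/N)$, so deleting them changes $\mathbb E\|S\|_F^2$ by $O(\theta^4/N)$. Therefore

$$\mathbb E_{\rm mode}F-\mathbb E_{\rm Gauss}F=\mathbb E_{\rm mode}\|S\|_F^2-\mathbb E_{\rm Gauss}\|S\|_F^2+O(\theta^3N^{-1/2}). \tag{17}$$

*Gaussian choice.* For two independent trials, $\|S\|_F^2=\mathbb E_z(\bar r_1^{(1)}\cdot\bar r_1^{(2)})^2$. The inner product is a time integral of terms $(\Delta a)^TX\Delta b$, where $a=r^{(1)}(s)$, $b=r^{(2)}(s')$ and $\|X\|\le L$. Wick's theorem gives

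$$\mathbb E_\Delta\big[((\Delta a)^TX\Delta b)^2\big]=\frac{\theta^4}{N^4}\Big[(a\cdot b)^2\big((\operatorname{tr}X)^2+\operatorname{tr}X^2\big)+|a|^2|b|^2\|X\|_F^2\Big].$$

This is at most $L\theta^4[(a\cdot b)^2/N^2+1/N]$. By Lemma 1, $\mathbb E_z(a\cdot b)^2\le LN$. Hence $\mathbb E_{\rm Gauss}\|S\|_F^2\le C\theta^4/N$.

*Rank-one choice.* Averaging over $u,v$ and using Lemma 4,

$$\mathbb E[(u\cdot\bar r_1)(v\cdot\zeta)]=\frac\theta{T-T_0}\int_{T_0}^T\!\int_0^t\mathbb E[x(t,s)q(s)]\,ds\,dt\ge c\theta.$$

Since $\mathbb E(v\cdot\zeta)^2=1$ and $\mathbb E|u|^4\le3$, two applications of Cauchy–Schwarz give

$$c^2\theta^2\le\mathbb E(u\cdot\bar r_1)^2=\mathbb E\,u^TSu\le\big(3\,\mathbb E\|S\|_F^2\big)^{1/2}.$$

Together with $S=\mathcal O(\theta^2)$, this gives $c\theta^4\le\mathbb E_{\rm mode}\|S\|_F^2\le C\theta^4$. Summing Eq. 17 with Eq. 10 proves the stated bounds for $Q$, and the same bounds for $\operatorname{tr}\Sigma^2$.

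It remains to pass to the number of dimensions. Write $a_D=\mathbb E_D\operatorname{tr}\Sigma$ and $b_D=\mathbb E_D\operatorname{tr}\Sigma^2$. In $|\bar r+\bar r_1+\bar r_2+\bar r_3|^2$, terms of degree at most two have matching means, and all others are $\mathcal O(\theta^3N^{-1/2})$. Hence $|a_D-a_0|\le C\sqrt\kappa$.

Lemma 4 gives $a_D\ge(\mathbb E\,\bar r\cdot\zeta)^2/N\ge cN$, and so $b_D\ge a_D^2/N\ge cN$. Lemma 1 gives $a_D,b_D\le CN$. Both coefficients in

$$d_0-d_D=\frac{a_0^2}{b_0b_D}(b_D-b_0)+\frac{a_0+a_D}{b_D}(a_0-a_D)$$

therefore lie between $c$ and $C$, which proves the claim. ∎

### Finite sampling error

*Proof of Theorem 3.* The matrix $J$ is itself a background, so the preceding bounds apply with $W=J$. Let $Z^a$ be $y^a(y^a)^T$ with its diagonal deleted, and put $m=N(N-1)/[M(M-1)]\le2N^2/M^2$. Then

$$\widehat Q=\frac m{K(K-1)}\sum_{a\ne b}\langle Z^a,Z^b\rangle_F.$$

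Given $J$, the $Z^a$ are independent. Their common mean $\mu$ is the recorded block of $\Sigma$ with its diagonal deleted, so $\mathbb E[\widehat Q\mid J]=m\|\mu\|_F^2$. Relabeling invariance and $Q\le LN$ give

$$\mathbb E\widehat Q=\mathbb EQ,\qquad\mathbb E[L\|\mu\|_F^2]=\mathbb E[LQ]/m\le CM^2/N. \tag{18}$$

Given $J$, the vector $y^a$ is an odd, $L$-Lipschitz function of standard Gaussians. For symmetric $A$, two uses of the Poincaré inequality give

$$\operatorname{Var}(y^TAy\mid J)\le L\,\mathbb E[|Ay|^2\mid J]\le L\|A\|_F^2.$$

The conditional covariance operator $\mathcal C$ of $Z^a$ thus has norm at most $L$, and it acts on a space of dimension at most $M^2$. Expanding each $Z^a$ about $\mu$,

$$\mathbb E\operatorname{Var}(\widehat Q\mid J)=m^2\,\mathbb E\left[\frac{4\langle\mu,\mathcal C\mu\rangle_F}K+\frac{2\operatorname{tr}\mathcal C^2}{K(K-1)}\right]\le Cm^2\left(\frac{M^2}{KN}+\frac{M^2}{K^2}\right).$$

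For the fluctuation over $J$, take any direction $A$. Lemma 1 gives

$$\mathbb E_z|\partial_A\bar r|^2\le L\int_0^T\mathbb E_z|Ar(t)|^2dt\le L\|A\|_F^2.$$

By Eq. 16, $\|\partial_A\Sigma\|_F\le L\|A\|_F$. The gradient of $\|\mu\|_F^2$ therefore has norm at most $L\|\mu\|_F$, and Eqs. 7 and 18 give

$$\operatorname{Var}\,\mathbb E[\widehat Q\mid J]\le Cm^2M^2/N^2.$$

Since $K\le N$, the total variance is at most $Cm^2M^2/K^2\le C(N^2/MK)^2$. Chebyshev's inequality gives the false-alarm bound.

For the miss probability, note that $\kappa\ge\Xi$ because $M,K\le N$. When $\Xi\ge C\lambda$ with $C$ large enough, Theorem 2 places $\mathbb E_D\widehat Q$ above the test threshold by at least $c\,\Xi N^2/(MK)$. Chebyshev's inequality then gives the bound $C/\Xi^2$. ∎

### Modes with overlaps

*Proof of Theorem 4.* Put $W=gG$, and write the added structure as $UV^T$. Discard the event $\|W\|>3g$, which has probability at most $e^{-N/2}$. Condition on $W,z$. All factors $L$ are now constants, and $\mathcal O$ refers to the randomness of $U,V$. For every fixed matrix $B$, Wick's theorem gives

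$$\operatorname{Var}(u_k^TBv_l)\le C\|B\|_F^2/N^2. \tag{19}$$

The $R\times R$ kernel $\mathcal K(t,s)=\mathbb E_{U,V}[V^T\chi(t,s)U]$ is bounded. By Eq. 19 and hypercontractivity, $V^T\chi U-\mathcal K=\mathcal O(N^{-1/2})$. We include the feedback through the modes by defining

$$\psi(t)=V^Tr(t)+\int_0^t\mathcal K(t,s)\psi(s)\,ds,\qquad h_1(t)=\int_0^t\Gamma(t,s)U\psi(s)\,ds,\qquad r_1=\Phi h_1.$$

The Volterra equation for $\psi$ has a bounded resolvent kernel. Hence $\psi=\mathcal O(1)$, each coordinate of $h_1$ is $\mathcal O(N^{-1/2})$, and

$$r_1(t)=\sum_{k,l}\int_0^tA_{kl}(t,s)\,u_kv_l^T\,r(s)\,ds, \tag{20}$$

where the matrices $A_{kl}$ have bounded norm and depend only on $W,z$.

The function $h+h_1$ solves Eq. 1 up to the residual

$$J\big[\phi(h+h_1)-r-r_1\big]+U\int_0^t(V^T\chi U-\mathcal K)(t,s)\,\psi(s)\,ds=\mathcal O(N^{-1/2}).$$

By Grönwall's inequality, the true rates are $r+r_1+\mathcal O(N^{-1/2})$. Each $\mathbb Eu_kv_l^T$ is a bounded multiple of $\mathrm{Id}/N$, so Eq. 20 also gives $|\mathbb E_{U,V}r_1|\le CN^{-1/2}$.

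Let $\alpha\in\mathcal H$ consist of the recorded coordinates of $(r_1^a-\mathbb E_{U,V}r_1^a)/\sigma$. By relabeling invariance and Eq. 12, replacing the true shift of the recording by $\alpha$ costs at most $C\sqrt{MK}/N$ on average.

The shift $\alpha$ is a centered Gaussian polynomial of degree two, with $\mathbb E_{U,V}\|\alpha\|^2\le CMK/N$. Apply the calculation leading to Eq. 15 to each term of Eq. 20, with Eq. 19 in place of Eq. 9. It gives

$$s^2=CN^{-2}\int_0^T\|\mathbf r(t)\|^2dt.$$

By Lemma 1, $\mathbb E\tau^2\le C\|\rho\|MK/N^2$. Lemma 3(a) completes the proof. ∎
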